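\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\x}{\mathbf x}
\newcommand{\gopt}{\gamma_{\rm opt}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A M\"untz--Sz\'asz criterion for near-global optimality in fixed-order $H_\infty$-control of infinite-dimensional systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-smooth optimization computes critical points of the fixed-order $H_\infty$-problem. We give a sharp condition under which their values approach the optimum over all stabilizing linear time-invariant controllers. The plant may be infinite-dimensional and multivariable, with several performance channels. We assume standard rank conditions, a frequency response with bounded continuous derivative and a limit at infinity, and that all entries of the controller are free. To each controller we attach a computable number, its memory. On every level set, the optimality gap of a critical point tends to zero as its memory grows. Conversely, bounded memory admits local minima with a fixed gap for a suitable rational plant with several channels. For one measurement, the condition is divergence of a M\"untz--Sz\'asz sum over the poles of the controller's normalized coprime factors. We also obtain rates, a version for frequency grids, and, for strictly proper systems, a barrier which needs no condition on the memory.

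\medskip
\noindent{\bf Keywords:} $H_\infty$-control $\cdot$ non-smooth optimization $\cdot$ global optimality $\cdot$ infinite-dimensional system $\cdot$ Julia's lemma
\end{abstract}

\section{Introduction}

A controller for a partial differential equation has to be of finite order if it is to be implemented. Once the order is fixed, $H_\infty$-synthesis is non-convex, and the methods used in practice \cite{AN06,ANR16} guarantee only a critical point. The designer is left to wonder how much better another controller, of the same or of any other order, could have been.

Apkarian, Noll and Ravanbod \cite{ANR18} solve this problem on a frequency grid by a non-smooth trust-region method, without reducing the plant; see also \cite{AN18}. They certify the error caused by the grid, and report that their method usually finds the global minimum of the sampled program. Their guarantee, however, is local. It compares two minima which are assumed to lie in each other's neighborhood of optimality \cite[Corollary 1]{ANR18}.

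Here we compare an arbitrary critical point with the best linear time-invariant controller of unrestricted order. We treat fully parametrized controllers and plants satisfying the smoothness and rank conditions $(P_1)$--$(P_3)$ below. On each level set the gap is controlled by one number $\beta$, the \emph{memory} of the controller. If there is one measurement and the realization is controllable, then up to absolute constants
\begin{equation}\label{sum}
\beta\asymp\Sigma:=\sum_{l=1}^k\frac{|\re\chi_l|}{|1-\chi_l|^2},
\end{equation}
where $\chi_1,\dots,\chi_k$ are the poles of the normalized coprime factorization of the controller, hidden modes included. We prove that the gap tends to $0$ as $\beta\to\infty$ (Theorem \ref{main}), and that no weaker condition on the state and input matrices of that factorization works for all such plants (Theorem \ref{iff}). With one measurement, a critical point of high order can therefore stay away from the optimum only by sending all but boundedly many of these poles toward the imaginary axis or infinity.

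The mechanism is simple. A critical controller contributes no group delay, on average, at the worst-case frequencies. By Julia's lemma, group delay at a frequency of maximal gain dominates stored energy. Hence the worst-case signal stores a bounded amount of energy in the controller, however many states it has. This regularity, which the optimization imposes by itself, makes it possible to approximate the direction toward the global optimum by variations of the controller's entries.

Earlier global results concern finite-dimensional plants. All Clarke critical points are globally optimal for $H_\infty$ state feedback \cite{GH}. For output feedback this holds for non-degenerate critical points of the same order as the plant \cite{TZ,ZPT}, with quantitative versions in \cite{SJ}. These proofs use the convex reformulation of the full-order problem with one channel, which is not available here. Full-order LQG control is treated in \cite{ZT}. Convex designs that converge with increasing order are given in \cite{BB} and, for scalar loops, in \cite{KNZ}, but they do not describe critical points of the fixed-order problem. The closest result in spirit is that of Baratchart, Olivi and Wielonsky \cite{BOW}: generically, all critical points in rational $H_2$-approximation converge as the degree grows.

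Section \ref{problem} sets up the problem and defines the memory. Section \ref{critical} bounds the energy stored at a critical point. Section \ref{convergence} proves sufficiency, necessity and rates. Frequency grids and the barrier are the subject of section \ref{synthesis}, and section \ref{applications} checks the hypotheses for parabolic boundary control.

\section{Control problem}\label{problem}

The map $\zeta=(1-s)/(1+s)$ takes the right half-plane $\mathbb C_+$ onto the unit disk. We write $F[\zeta]$ for the value of $F(s)$ in this variable, and \emph{polynomial} means polynomial in $\zeta$. Let $\mathscr A$ consist of the matrix functions holomorphic on $\mathbb C_+$ and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. Let $\mathscr A^1$ consist of the $F\in\mathscr A$ for which $F'=dF/ds$ is bounded and continuous up to $j\mathbb R$. We put
\[
\|F\|_{1,\infty}=\|F\|_\infty+\|F'\|_\infty,\qquad
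\|g\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|g(j\omega)\|^2d\omega .
\]
A function is \emph{real} if $F(\bar s)=\overline{F(s)}$.

\subsection{Plant and controllers}

There are $m$ measurements $y$ and $p$ controls $u$, collected in $\xi=(y,u)$, and finitely many channels $w_i\to z_i$. The plant is given by
\begin{equation}\label{plant}
\begin{bmatrix}0\\ z_i\end{bmatrix}=P_i(s)\begin{bmatrix}w_i\\ \xi\end{bmatrix},\qquad
P_i=\begin{bmatrix}-J_i&N\\ H_i&L_i\end{bmatrix},
\end{equation}
where $N$ is $m\times(m+p)$. Throughout we assume:
\begin{itemize}
\item[$(P_1)$] Every $P_i$ is real and belongs to $\mathscr A^1$.
\item[$(P_2)$] Every $\left[\begin{smallmatrix}N\\ L_i\end{smallmatrix}\right](j\omega)$ has full column rank for all $\omega\in[0,\infty]$.
\item[$(P_3)$] For at least one $i$, $J_i(j\omega)$ has full row rank for all $\omega\in[0,\infty]$.
\end{itemize}

\begin{remark}
A stable plant $z=P_{11}w+P_{12}u$, $y=P_{21}w+Gu$ has this form with $N=[I,-G]$, $J=P_{21}$, $H=P_{11}$, $L=[0,P_{12}]$. Then $(P_2)$, $(P_3)$ are the usual rank conditions on $P_{12}$, $P_{21}$. For an unstable plant take a left coprime factorization $G=\tilde M^{-1}\tilde N$ and the closed loop $\Xi_0$, defined below, of one stabilizing controller. Then use $N=[\tilde M,-\tilde N]$, $J=\tilde MP_{21}$, $H=P_{11}+[0,P_{12}]\Xi_0J$ and $L=[0,P_{12}](I-\Xi_0N)$.
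\end{remark}

A controller $u=Ky$ of order $k$ is a real, stabilizable and detectable realization $\x=(A_K,B_K,C_K,D_K)$. Its normalized right coprime factorization is obtained as follows \cite[Chapter 13]{ZDG}. Put $R_K=I+D_K^\top D_K$. There is a unique $W\succeq0$ such that, with $F_K=-R_K^{-1}(B_K^\top W+D_K^\top C_K)$ and
\[
A=A_K+B_KF_K,\quad B=B_KR_K^{-1/2},\quad
C=\begin{bmatrix}F_K\\ C_K+D_KF_K\end{bmatrix},\quad
D=\begin{bmatrix}I\\ D_K\end{bmatrix}R_K^{-1/2},
\]
the matrix $A$ is Hurwitz and
\begin{equation}\label{ncf}
A^\top W+WA+C^\top C=0,\qquad B^\top W+D^\top C=0,\qquad D^\top D=I .
\end{equation}
We call $(A,B)$ the \emph{normalized pair} of $\x$. The function $E(s)=D+C(s-A)^{-1}B$ is isometric on the imaginary axis. One recovers $\x$ by eliminating $\ell$ from
\begin{equation}\label{latent}
\dot x=Ax+B\ell,\qquad \xi=Cx+D\ell .
\end{equation}

The controller is \emph{stabilizing} if $(NE)^{-1}\in\mathscr A$, and we assume that one such controller exists. Its closed loop $\Xi=E(NE)^{-1}$ satisfies $N\Xi=I$, and does not change if another coprime factorization is used. Put
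\[
T_i(\Xi)=H_i+L_i\Xi J_i,\qquad f(\Xi)=\max_i\|T_i(\Xi)\|_\infty,\qquad f(\x)=f(\Xi).
\]
We study the program
\begin{equation}\label{program}
\begin{array}{ll}
\text{minimize}&f(\x)\\
\text{subject to}&\x\text{ is a stabilizing controller of order }k,
\end{array}
\end{equation}
in which every entry of $\x$ is free. A \emph{critical point} is a feasible $\x$ with $0\in\partial f(\x)$ in the sense of Clarke. We compare its value with
\[
\gopt=\inf\{f(\Xi):\ \Xi\in H_\infty\text{ real},\ N\Xi=I\}.
\]
No stabilizing linear time-invariant controller, of finite or infinite order, does better than $\gopt$.

How well the optimum can be approximated is measured by
\begin{equation}\label{eps}
\varepsilon_n=\inf\big\{f(\Xi_*)-\gopt+\|\Xi_*N-\Psi\|_\infty\big\}.
\end{equation}
The infimum is over real $\Xi_*\in\mathscr A$ with $N\Xi_*=I$ and real matrix polynomials $\Psi$ of degree at most $n$. This sequence depends only on the plant.

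We fix a level $\bar\gamma$. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the plant and on $\bar\gamma$. In particular, $c$ does not depend on the controller or its order.

\begin{lemma}\label{basic}
If $\Xi\in H_\infty$ and $N\Xi=I$, then $\|\Xi\|_\infty\lesssim1+f(\Xi)$. Moreover $\varepsilon_n\to0$, and {\rm(\ref{eps})} may be restricted to $\|\Psi\|_\infty\lesssim1$.
\end{lemma}

\begin{proof}
Take $i$ from $(P_3)$. Then
\[
\begin{bmatrix}N\\ L_i\end{bmatrix}\Xi J_i=\begin{bmatrix}J_i\\ T_i(\Xi)-H_i\end{bmatrix}.
\]
The outer factors on the left have bounded one-sided inverses on the compactified axis. This gives the first claim, and hence a bound for $\Psi$ whenever the expression in (\ref{eps}) is at most $\varepsilon_0+1$.

Given a competitor $\Xi$ for $\gopt$, put $\Xi_r[\zeta]=\Xi[r\zeta]$. The plant is uniformly continuous on the disk. So as $r\uparrow1$ we have $\|N\Xi_r-I\|_\infty\to0$ and $\limsup f(\Xi_r)\le f(\Xi)$. Thus $\Xi_*=\Xi_r(N\Xi_r)^{-1}\in\mathscr A$ is admissible in (\ref{eps}), with $f(\Xi_*)\le f(\Xi)+o(1)$. Finally, $\Xi_*N$ is the uniform limit of its Fej\'er means.
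\end{proof}

\subsection{Memory of a controller}

For a real pair $(A,B)$ with $A$ Hurwitz, let $AZ+ZA^\top+BB^\top=0$, and put
\[
X(s)=(s-A)^{-1}B,\qquad \Theta(s)=I-B^\top Z^+X(s),
\]
where $Z^+$ is the pseudo-inverse. Let $\mathscr R$ be the set of functions $F_0+F_1X(s)$ with constant complex matrices $F_0,F_1$. The $m\times m$ inner function $\Theta$ is familiar from the theory of rational orthogonal bases \cite{HVW}.

\begin{definition}
The \emph{memory} $\beta$ of $(A,B)$ is defined by
\[
\max_{|\zeta|=1/2}\|\Theta[\zeta]\|=2^{-\beta}.
\]
The memory of a controller is that of its normalized pair.
\end{definition}

A chain of $d$ all-pass sections $\zeta$ on each input has $\Theta=\pm\zeta^dI$, hence memory $d$. In general the memory is computed from one Riccati and one Lyapunov equation of size $k$, without reference to the plant.

\begin{lemma}\label{memory}
\begin{itemize}
\item[\rm(a)] For $\frac12\le|a|<1$ there is $R\in\mathscr R$ with
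$\|(1-a\zeta)^{-1}I-R\|_\infty\le|a|^\beta/(1-|a|)$.
\item[\rm(b)] For $R\in\mathscr R$, the function $\Theta R^*$ agrees on the imaginary axis with a stable proper rational function.
\item[\rm(c)] If $m=1$, $(A,B)$ is controllable, and $\Sigma$ is the sum in {\rm(\ref{sum})} over the eigenvalues of $A$, then $0.9\,\Sigma\le\beta\le6\,\Sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Restriction to the controllable subspace changes neither $\Theta$ nor $\mathscr R$, so let $Z\succ0$. The Lyapunov equation gives
\begin{align*}
I-\Theta(t)^*\Theta(s)&=(s+\bar t)X(t)^*Z^{-1}X(s),\\
\Theta(s)B^\top(-s-A^\top)^{-1}&=-B^\top Z^{-1}(s-A)^{-1}Z .
\end{align*}
The second identity proves (b). The first shows that $\Theta$ is inner, so the three-circles theorem yields $\|\Theta[\zeta]\|\le|\zeta|^\beta$ for $\frac12\le|\zeta|\le1$. Choose $t$ with $\overline{\zeta(t)}=a$. Then
\[
R(s)=\frac{I-\Theta(t)^*\Theta(s)}{1-a\zeta(s)}=\frac{1+\bar t}2X(t)^*Z^{-1}\big(B+(I+A)X(s)\big)
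\]
belongs to $\mathscr R$ and satisfies (a).

In (c), $\Theta(s)=\det(s+A^\top)/\det(s-A)$ is a Blaschke product. Its zeros $a_l$ in the disk satisfy $\sum(1-|a_l|^2)=4\Sigma$. On $|\zeta|=\frac12$ the squared modulus of the $l$th factor is at most $1-(1-|a_l|^2)/3$, so $\beta\ge4\Sigma/(6\log2)$. By Jensen's formula,
$\beta\le-\sum\log_2\max(|a_l|,\frac12)\le\frac43\sum(1-|a_l|^2)$.
\end{proof}

\section{Critical points}\label{critical}

To cover frequency grids as well, let $\Omega\subset[0,\infty]$ be closed and non-empty, and put
\[
f_\Omega(\x)=\max_i\max_{\omega\in\Omega}\overline\sigma\big(T_i(\Xi)(j\omega)\big).
\]
In this section $\x$ is stabilizing, $f(\x)\le\bar\gamma$, $0\in\partial f_\Omega(\x)$, and $\gamma=f_\Omega(\x)$.

\subsection{Multipliers}

A \emph{node} $\nu$ consists of a channel, a point $s_\nu\in\pm j\Omega$, and vectors $w_\nu,z_\nu$. In formulas attached to a node we omit the channel index. Evaluating all functions at $s_\nu$, define
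\begin{equation}\label{signals}
\begin{gathered}
\ell_\nu=(NE)^{-1}Jw_\nu,\qquad x_\nu=(s_\nu-A)^{-1}B\ell_\nu,\qquad \xi_\nu=E\ell_\nu,\\
\alpha_\nu^*=z_\nu^*L(I-\Xi N),\qquad \lambda_\nu^*=\alpha_\nu^*C(s_\nu-A)^{-1}.
\end{gathered}
\end{equation}
At infinite frequency, $x_\nu=\lambda_\nu=0$.

\begin{lemma}\label{mult}
There are finitely many nodes with $\|w_\nu\|=\|z_\nu\|>0$ and $\sum\|w_\nu\|^2=1$ such that
\begin{gather}
T(s_\nu)w_\nu=\gamma z_\nu,\qquad T(s_\nu)^*z_\nu=\gamma w_\nu,\label{active}\\
\sum\ell_\nu\alpha_\nu^*=0,\qquad\sum x_\nu\alpha_\nu^*=0,\qquad\sum x_\nu\lambda_\nu^*=0.\label{orth}
\end{gather}
Moreover $\|\ell_\nu\|=\|\xi_\nu\|\lesssim\|w_\nu\|$ and $\|\alpha_\nu\|\lesssim\|w_\nu\|$.
\end{lemma}

\begin{proof}
Keeping $F_K$ fixed gives a smooth family of coprime factorizations near $\x$. So $\Xi\in\mathscr A$ depends smoothly on $\x$. The function $f_\Omega$ is the maximum of $\re z^*T_i(j\omega)w$ over $i$, $\omega\in\Omega$ and unit vectors $w,z$. This index set is compact, so $\partial f_\Omega$ is the convex hull of the active gradients \cite[Section 2.8]{Clarke}. Hence a finite convex combination of active gradients vanishes.

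Split each weight equally between a node and its complex conjugate, and absorb the square roots of the weights into $w_\nu,z_\nu$. Activity gives (\ref{active}). Every small real perturbation of $(A,C,D)$ in (\ref{latent}) defines a smooth perturbation of $\x$, for which
\begin{equation}\label{variation}
\delta\Xi=(I-\Xi N)\,\delta E\,(NE)^{-1}.
\end{equation}
Since $\delta E=\delta D+\delta C\,X+C(s-A)^{-1}\delta A\,X$, we obtain
\[
\re\sum\big(\alpha_\nu^*\,\delta D\,\ell_\nu+\alpha_\nu^*\,\delta C\,x_\nu+\lambda_\nu^*\,\delta A\,x_\nu\big)=0 .
\]
The sums in (\ref{orth}) are real by conjugate symmetry, so they vanish. The bounds follow from $\xi_\nu=\Xi Jw_\nu$ and Lemma \ref{basic}.
\end{proof}

Conditions (\ref{orth}) are worst-case counterparts of the first-order conditions for fixed-order LQG control in \cite{HB}. Write $\zeta_\nu=\zeta(s_\nu)$, and put
\[
\xi^\circ_\nu=(1+\zeta_\nu)\xi_\nu,\qquad\ell^\circ_\nu=(1+\zeta_\nu)\ell_\nu .
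\]
To any family of vectors $v=(v_\nu)$ we associate the holomorphic matrix function
\[
\widehat v(a)=\sum_\nu\frac{v_\nu\alpha_\nu^*}{1-a\zeta_\nu},\qquad|a|<1,
\]
measured in the Frobenius norm. If $\widehat v(0)=0$, then $\widehat v(a)=a\,\widehat{\zeta v}(a)$, where $\zeta v=(\zeta_\nu v_\nu)$. If $r<1$ and $\Phi$ is holomorphic near $|\zeta|\le1/r$, Cauchy's formula gives
\begin{equation}\label{cauchy}
\sum\alpha_\nu^*\Phi[\zeta_\nu]v_\nu=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}\big(\Phi[1/a]\,\widehat v(a)\big)\,d\theta,\qquad a=re^{j\theta}.
\end{equation}

\begin{lemma}\label{gap}
Let $\Delta_n$ be the supremum of $|\sum\alpha_\nu^*\Phi[\zeta_\nu]\xi_\nu^\circ|$ over matrix polynomials $\Phi$ of degree at most $n$ with $\|\Phi\|_\infty\le1$. Then
\begin{gather}
\gamma-\gopt\lesssim\varepsilon_n+n\Delta_n,\label{gapbound}\\
\|\widehat{\ell^\circ}(a)\|\lesssim\frac{|a|^\beta}{1-|a|}\qquad(\tfrac12\le|a|<1).\label{ellbound}
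\end{gather}
\end{lemma}

\begin{proof}
Let $\Xi_*,\Psi$ be as in (\ref{eps}), with $\|\Psi\|_\infty\lesssim1$. We have $\Xi_*-\Xi=(I-\Xi N)\Xi_*$, and $Jw_\nu=N\xi_\nu$ at $s_\nu$. Therefore
\[
f(\Xi_*)\ge\re\sum z_\nu^*T(\Xi_*)(s_\nu)w_\nu=\gamma+\re\sum\alpha_\nu^*(\Xi_*N)(s_\nu)\xi_\nu .
\]
Replacing $\Xi_*N$ by $\Psi$ causes an error $\lesssim\|\Xi_*N-\Psi\|_\infty$. Write $\Psi=\Psi[-1]+(1+\zeta)\Psi_1$. By Bernstein's inequality, $\|\Psi_1\|_\infty\le n\|\Psi\|_\infty$. The constant $\Psi[-1]$ contributes nothing, by (\ref{orth}) and $\xi_\nu=Cx_\nu+D\ell_\nu$. This proves (\ref{gapbound}).

By (\ref{orth}), $\sum R(s_\nu)\ell_\nu\alpha_\nu^*=0$ for all $R\in\mathscr R$. Lemma \ref{memory}(a) thus bounds $\widehat\ell(a)$ as in (\ref{ellbound}), and $\widehat{\ell^\circ}(a)=(1+1/a)\widehat\ell(a)$.
\end{proof}

We have to pass from $\ell$ in (\ref{ellbound}) to $\xi=E\ell$ in $\Delta_n$. Approximation theory alone cannot do this, because $E$ may oscillate more and more as the order grows. The third identity in (\ref{orth}), unused so far, controls this oscillation at the nodes.

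\subsection{Stored energy}

Write $|x|_W^2=x^*Wx=\|C(s-A)^{-1}x\|_2^2$. Nodes at infinity have $x_\nu=0$ and are omitted in this subsection. For the others define
\[
\tau_\nu(s)=\frac{T(s)-T(s_\nu)}{s_\nu-s}w_\nu,\qquad
\pi_\nu(s)=\frac{P(s)-P(s_\nu)}{s_\nu-s}\begin{bmatrix}w_\nu\\ \xi_\nu\end{bmatrix}.
\]
Both are bounded and in $H_2$, as $T,P\in\mathscr A^1$. Estimating by the derivative for $|s-s_\nu|\le1$ and by the supremum elsewhere gives
\begin{equation}\label{pi}
\|\pi_\nu\|_\infty+\|\pi_\nu\|_2\le3\,\|P\|_{1,\infty}\,\|(w_\nu,\xi_\nu)\| .
\end{equation}
For nodes of the same channel put $\Gamma_{\mu\nu}=z_\mu^*\tau_\nu(s_\mu)$. The real part of $\Gamma_{\nu\nu}=-z_\nu^*T'(s_\nu)w_\nu$ is a weighted group delay of the closed loop. Put $Q=[-L\Xi,\ I]$, so that $\|Q\|_\infty\lesssim1$.

\begin{lemma}\label{split}
For nodes of one channel and arbitrary $c_\nu\in\mathbb C$,
\begin{gather}
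\Gamma_{\mu\nu}=z_\mu^*(Q\pi_\nu)(s_\mu)+\lambda_\mu^*x_\nu,\label{gamma}\\
\Big|\sum c_\nu x_\nu\Big|_W^2\lesssim\Big\|\sum c_\nu\tau_\nu\Big\|_2^2+\Big\|\sum c_\nu\pi_\nu\Big\|_2^2 .\label{observe}
\end{gather}
\end{lemma}

\begin{proof}
Since $P(s_\nu)$ maps $(w_\nu,\xi_\nu)$ to $(0,T(s_\nu)w_\nu)$,
\[
Q(s)\big(P(s)-P(s_\nu)\big)\begin{bmatrix}w_\nu\\ \xi_\nu\end{bmatrix}
=\big(T(s)-T(s_\nu)\big)w_\nu+\big(L(I-\Xi N)\big)(s)\,\xi_\nu .
\]
We have $(I-\Xi N)E=0$ and, by the resolvent identity,
\begin{equation}\label{resolvent}
\xi_\nu-E(s)\ell_\nu=(s-s_\nu)C(s-A)^{-1}x_\nu .
\end{equation}
Division by $s_\nu-s$ therefore gives
\begin{equation}\label{identity}
\tau_\nu=Q\pi_\nu+L(I-\Xi N)C(s-A)^{-1}x_\nu ,
\end{equation}
and (\ref{gamma}) follows.

Let $x=\sum c_\nu x_\nu$ and $g=(I-\Xi N)C(s-A)^{-1}x$. On the imaginary axis (\ref{ncf}) yields
\[
E^*C(s-A)^{-1}=B^\top(-s-A^\top)^{-1}W .
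\]
The right side is antistable and strictly proper, so $C(s-A)^{-1}x$ is orthogonal to $EH_2$. As $g$ differs from it by an element of $EH_2$, we get $|x|_W\le\|g\|_2$. Also $Ng=0$, so $(P_2)$ gives $\|g\|_2\lesssim\|Lg\|_2$. Now (\ref{identity}) proves (\ref{observe}).
\end{proof}

The next lemma is a form of Julia's lemma for several boundary points. Its proof is the usual reproducing kernel argument; see \cite{Sarason} for the scalar theory.

\begin{lemma}\label{julia}
Let $\Omega=[0,\infty]$. For nodes of one channel and any vector $c=(c_\nu)$,
\[
\Big\|\sum c_\nu\tau_\nu\Big\|_2^2\le\gamma\,\re\,c^*\Gamma c .
\]
\end{lemma}

\begin{proof}
We may assume $\gamma>0$. Let $\mathbb M$ be multiplication by $T$ on $H_2$, and $\mathbb D=\gamma^2-\mathbb M\mathbb M^*$. Then $0\preceq\mathbb D\preceq\gamma^2$, so $\|\mathbb Db\|_2^2\le\gamma^2\langle\mathbb Db,b\rangle$ for all $b$. For $h>0$ take $b_h=\sum c_\nu z_\nu/(s-s_\nu+h)$, a combination of the kernels at $s_\nu+h$. Then
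\begin{align*}
(\mathbb Db_h)(s)&=\sum_\nu c_\nu\frac{\gamma^2z_\nu-T(s)T(s_\nu+h)^*z_\nu}{s-s_\nu+h},\\
\langle\mathbb Db_h,b_h\rangle&=\sum_{\mu,\nu}\bar c_\mu c_\nu\frac{z_\mu^*\big(\gamma^2-T(s_\mu+h)T(s_\nu+h)^*\big)z_\nu}{s_\mu-s_\nu+2h}.
\end{align*}
Let $h\downarrow0$ and use (\ref{active}). The first expression tends to $\gamma\sum c_\nu\tau_\nu(s)$ at all points of the axis other than the nodes.

The quotient in the second tends to $\frac\gamma2(\Gamma_{\mu\nu}+\overline{\Gamma_{\nu\mu}})$. For $s_\mu=s_\nu$ this follows by expanding $T$ to first order. For $s_\mu\ne s_\nu$ the limit is $\gamma\Gamma_{\mu\nu}$, and this equals $\gamma\overline{\Gamma_{\nu\mu}}$ because the quotients form a Hermitian matrix. Fatou's lemma concludes the proof.
\end{proof}

For a plant with one channel, let $\delta_q$ be the infimum of $\|P-\tilde P\|_{1,\infty}$ over stable proper rational $\tilde P$ of McMillan degree at most $q$.

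\begin{lemma}\label{energy}
Let $\Omega=[0,\infty]$. Then
\begin{equation}\label{trace}
\sum|x_\nu|_W^2\lesssim1 .
\end{equation}
If there is only one channel, the singular values of the matrix $Y$ with columns $W^{1/2}x_\nu$ satisfy $\sigma_{q+1}(Y)^2\lesssim\delta_q$ for all $q\ge0$.
\end{lemma}

\begin{proof}
By (\ref{orth}), $\sum\lambda_\nu^*x_\nu=0$. So (\ref{gamma}) and (\ref{pi}) give
\begin{equation}\label{delay}
\Big|\sum\Gamma_{\nu\nu}\Big|\lesssim1,
\end{equation}
the sum running over all channels. Apply (\ref{observe}) and Lemma \ref{julia} to each node separately and add. This proves (\ref{trace}).

Now let there be one channel, and suppose $\sigma_{q+1}(Y)>0$. Let $\tilde P=\tilde D+\tilde C(s-\tilde A)^{-1}\tilde B$ have at most $q$ states. Its contribution to $\pi=\sum c_\nu\pi_\nu$ is
\[
\tilde C(s-\tilde A)^{-1}\sum c_\nu(s_\nu-\tilde A)^{-1}\tilde B\begin{bmatrix}w_\nu\\ \xi_\nu\end{bmatrix},
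\]
which vanishes under at most $q$ linear conditions on $c$. Choose a unit vector $c$ satisfying them in the span of the first $q+1$ right singular vectors of $Y$. Since $\sum|c_\nu|\|w_\nu\|\le1$, estimate (\ref{pi}) for $P-\tilde P$ gives
\[
\|\pi\|_\infty+\|\pi\|_2\lesssim\delta:=\|P-\tilde P\|_{1,\infty}.
\]
As $c$ lies in the range of $Y^*$, we have $c_\mu=x_\mu^*v$ for some vector $v$. Hence $\sum\bar c_\mu\lambda_\mu^*=v^*\sum x_\mu\lambda_\mu^*=0$. By (\ref{gamma}),
\[
|c^*\Gamma c|=\Big|\sum\bar c_\mu z_\mu^*(Q\pi)(s_\mu)\Big|\lesssim\delta .
\]
Lemmas \ref{split} and \ref{julia} give $\sigma_{q+1}(Y)^2\le\|Yc\|^2\lesssim\delta+\delta^2$. Take the infimum over $\tilde P$, and use $\delta_q\le\|P\|_{1,\infty}$.
\end{proof}

\section{Convergence to the global optimum}\label{convergence}

\subsection{Large memory suffices}

For $\beta\ge2$ put
\[
\eta(\beta)=\inf_{n\ge1}\Big(\varepsilon_n+n\sqrt{\frac{\log\beta}\beta}\Big).
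\]
This function depends only on the plant. By Lemma \ref{basic} it tends to $0$ as $\beta\to\infty$.

\begin{theorem}\label{main}
Assume $(P_1)$--$(P_3)$. For every $\bar\gamma$ there is a constant $c$ such that every critical point $\x$ of {\rm(\ref{program})}, of any order, with $f(\x)\le\bar\gamma$ and memory $\beta\ge2$, satisfies
\[
\gopt\le f(\x)\le\gopt+c\,\eta(\beta).
\]
\end{theorem}

\begin{proof}
Let $\frac12\le r<1$. For a finite node define $t_\nu\in\mathbb C_+$ by $\zeta(t_\nu)=r\zeta_\nu$. Then
\[
|t_\nu-s_\nu|=\frac{2(1-r)}{|1+r\zeta_\nu||1+\zeta_\nu|},\qquad\re t_\nu=\frac{1-r^2}{|1+r\zeta_\nu|^2}.
\]
Evaluation at $t_\nu$ has norm $(2\re t_\nu)^{-1/2}$ on $H_2$. So (\ref{resolvent}) gives
\[
\|\xi_\nu^\circ-E[r\zeta_\nu]\ell_\nu^\circ\|\le\sqrt{2(1-r)}\,|x_\nu|_W .
\]
This also holds at infinite frequency, where both sides vanish. By (\ref{trace}) and Cauchy--Schwarz, replacing $\xi_\nu^\circ$ by $E[r\zeta_\nu]\ell_\nu^\circ$ in the definition of $\Delta_n$ causes an error $\lesssim\sqrt{1-r}$.

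For $\Phi$ as in that definition, $\Phi[\zeta]E[r\zeta]$ is holomorphic near $|\zeta|\le1/r$ and bounded by $r^{-n}$ on this disk. By (\ref{cauchy}) and (\ref{ellbound}),
\[
\Delta_n\lesssim\sqrt{1-r}+\frac{r^{\beta-n}}{1-r}.
\]
If $n\le\beta/2$ and $3\log\beta/\beta\le\frac12$, take $r=1-3\log\beta/\beta$. Then $r^{\beta-n}\le\beta^{-3/2}$, and (\ref{gapbound}) gives
\[
f(\x)-\gopt\lesssim\varepsilon_n+n\sqrt{\log\beta/\beta}.
\]
In the remaining cases the last term exceeds $0.4$, and the same estimate follows from $f(\x)\le\bar\gamma$.
\end{proof}

\begin{remark}
If $A_K$ is Hurwitz, the theorem also holds with the memory of $(A_K,B_K)$ itself, at the price of a factor $1+\|K\|_\infty$. Use $E=\left[\begin{smallmatrix}I\\ K\end{smallmatrix}\right]$, which has norm at most $1+\|K\|_\infty$, and let $W$ be the observability Gramian of $K$. In Lemma \ref{split}, replace the orthogonality argument by the identity $[-K,\ I]g=C_K(s-A_K)^{-1}x$.
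\end{remark}

\begin{remark}
Any controller can be given memory at least $d$ without changing $f$. Append $md$ unobserved states realizing $\zeta^dI$, driven by $\ell=R_K^{1/2}(y-F_Kx)$. The new normalization has $W\oplus0$ in place of $W$, and $\zeta^dI\in\mathscr R$. By Lemma \ref{memory}(b), $\zeta^d$ divides $\Theta$. So if $f(\x)\le\bar\gamma$ and $d\ge2$, either the enlarged controller has a direction of strict descent, or $\x$ was within $c\,\eta(d)$ of $\gopt$.
\end{remark}

\subsection{Large memory is necessary}

Let $e_i$ denote the coordinate vectors.

\begin{lemma}\label{trap}
For all $m,p,n\ge1$ there is a rational plant satisfying $(P_1)$--$(P_3)$, with $G=0$ and $\gopt<1$, such that $K=0$ has value $1$ and the following holds. If $A_K$ is Hurwitz and the inner function $\Theta$ of $(A_K,B_K)$ satisfies
\begin{equation}\label{short}
\max_{|\zeta|=1/2}\|\Theta[\zeta]e_1\|\ge2^{1-n},
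\end{equation}
then $f(\x)\ge1$.
\end{lemma}

\begin{proof}
For an integer $M\ge1$ we use one channel for each of the vectors
\[
v=e_1\pm\tfrac M2(\zeta-\zeta^{-1})e_i\quad(1\le i\le m),\qquad v=e_1\pm Me_i\quad(2\le i\le m).
\]
Let $J_v$ be the $m\times m$ identity with its first column replaced by $\zeta v$. It is a real polynomial. On $\zeta=e^{j\theta}$ it is invertible, since the first entry $v_1$ is $1$ or $1\pm jM\sin\theta$. Take $N=[I,0]$, $L_v=[0,-I]$, and the $p\times m$ matrix $H_v=\zeta^{n+1}e_1e_1^\top$. Then $(P_1)$--$(P_3)$ hold, and
\[
T_v=\zeta^{n+1}e_1e_1^\top-KJ_v .
\]
The controller $K=0$ has value $1$. The controller $K=t\zeta^ne_1e_1^\top$ gives $\|T_v\|=|1-tv_1|$ on the circle. With $t=1/(1+M^2)$ we get $\gopt\le M/\sqrt{1+M^2}<1$.

Suppose that for every $M$ some controller, of any order, satisfies (\ref{short}) and $f<1$. Let $g=(g_1,\dots,g_m)=\zeta^{-n}e_1^\top K$. The upper left entries of the $T_v$ show that $|1-gv|<1$, hence $\re gv>0$, on the circle. Thus
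\[
\re g_1>M|\sin\theta\,\im g_i|\quad(i\ge1),\qquad\re g_1>M|\re g_i|\quad(i\ge2).
\]
Rescale $g$ so that $\re g_1$ has mean $1$. Then, for normalized arc length,
\begin{equation}\label{close}
\|(1-\zeta^2)(g^*-g_1e_1)\|_{L^1}\le4m/M .
\end{equation}
The Fourier coefficients $c_l$ of $g_1$ are real, $c_0=1$, and $c_l=0$ for $l<-n$. Integrating $\re g_1$ against $\cos l\theta$ and $\im g_1$ against $\sin l\theta$, and using $|\sin l\theta|\le l|\sin\theta|$, we find
\[
|c_l+c_{-l}|\le2,\qquad|c_l-c_{-l}|\le2l/M\qquad(l\ge1).
\]
Along a subsequence $M\to\infty$ every $c_l$ therefore converges. The limits form a formal Laurent series $g_\infty$ whose lowest non-zero term has index in $[-n,0]$. By Montel's theorem we may also assume that $\Theta e_1\to\psi$ locally uniformly in the disk. By (\ref{short}) and the Schwarz lemma, $\psi$ vanishes at $0$ to order at most $n-1$. Hence $(1-\zeta^2)g_\infty\psi$ has a non-zero coefficient of index less than $n$.

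On the other hand, $\Theta g^*=\zeta^n\Theta K^*e_1$ has no Fourier coefficient of index less than $n$, by Lemma \ref{memory}(b). By (\ref{close}), each coefficient of $(1-\zeta^2)g_1\Theta e_1$ of index less than $n$ tends to $0$. Each involves only a fixed finite set of coefficients of $g_1$ and $\Theta e_1$, so it also tends to the corresponding coefficient of $(1-\zeta^2)g_\infty\psi$. This is a contradiction.
\end{proof}

\begin{theorem}\label{iff}
Fix $m,p\ge1$. Let $(A_h,B_h)$, $h\in\mathbb N$, be real controllable pairs of arbitrary orders, with $A_h$ Hurwitz, $m$ inputs, and memories $\beta_h$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $\beta_h\to\infty$.
\item[\rm(ii)] For every plant satisfying $(P_1)$--$(P_3)$, every infinite $\mathcal N\subset\mathbb N$, and all critical points $\x_h$, $h\in\mathcal N$, with normalized pairs $(A_h,B_h)$ and bounded values, $f(\x_h)\to\gopt$.
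\end{itemize}
If {\rm(i)} fails, then {\rm(ii)} fails already for local minima and a rational plant with several channels. For $m=1$, {\rm(i)} means that the sums in {\rm(\ref{sum})} over the eigenvalues of $A_h$ tend to infinity.
\end{theorem}

\begin{proof}
Theorem \ref{main} gives (i)$\Rightarrow$(ii). Suppose $\beta_h\le\bar\beta$ along a subsequence, and choose $n$ with $2^{1-n}<2^{-\bar\beta}/\sqrt m$. Pass to a further subsequence and renumber the measurements. Then (\ref{short}) holds strictly for all remaining pairs.

Take the plant of Lemma \ref{trap}, and put $\x_h=(A_h,B_h,0,0)$. Here $W=0$, so the normalized pair is $(A_h,B_h)$. Also $f(\x_h)=1>\gopt$. Near a controllable pair, $\Theta$ depends continuously on the pair. Thus (\ref{short}), and with it $f\ge1$, holds in a neighborhood of $\x_h$. So $\x_h$ is a local minimum, and in particular critical. The last claim is Lemma \ref{memory}(c).
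\end{proof}

\begin{remark}
Such minima need not have hidden modes. Let $m=1$, and let $K_0$ be any stable minimal controller whose own poles satisfy $12\Sigma<n-1$. Replace $H_v$ by $H_v+K_0J_v$. For realizations $K$ near $K_0$, a minimal realization of $K-K_0$ satisfies (\ref{short}), by Lemma \ref{memory}(c). So $K_0$ is a local minimum for the new plant, with the same gap.
\end{remark}

\subsection{Rates for one channel}

Theorem \ref{main} uses only the total energy (\ref{trace}). With one channel, Lemma \ref{energy} also shows that this energy is concentrated in few states. That leads to much faster rates.

\begin{theorem}\label{fast}
Assume $(P_1)$--$(P_3)$ and one channel. Let $\x$ be a critical point of {\rm(\ref{program})} with $f(\x)\le\bar\gamma$ and memory $\beta$. For all integers $n\ge1$, $q\ge0$ and all $\frac12\le r_0<r<1$,
\begin{equation}\label{rate}
f(\x)-\gopt\lesssim\varepsilon_n+n\,r_0^{-n}\,\frac{\sqrt{\delta_q}+r^\beta}{(1-r)^2}\;r^{-2q/(r-r_0)} .
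\end{equation}
\end{theorem}

\begin{proof}
For finite nodes, (\ref{ncf}) and $s_\nu x_\nu=Ax_\nu+B\ell_\nu$ give
\[
\xi_\mu^*\xi_\nu+(\bar s_\mu+s_\nu)x_\mu^*Wx_\nu=\ell_\mu^*\ell_\nu .
\]
Multiply by $(1+\bar\zeta_\mu)(1+\zeta_\nu)$, and put $v_\nu=(2W)^{1/2}x_\nu$. The result says that the families $(v_\nu,\xi_\nu^\circ)$ and $(\zeta_\nu v_\nu,\ell_\nu^\circ)$ have the same Gram matrix. Both vanish at infinite nodes. Hence a contraction $U$ maps the second family to the first. Put $V=\widehat{\zeta v}$. Since $\widehat v(0)=0$ by (\ref{orth}),
\begin{equation}\label{colligation}
\begin{bmatrix}aV(a)\\ \widehat{\xi^\circ}(a)\end{bmatrix}
=\begin{bmatrix}U_{11}&U_{12}\\ U_{21}&U_{22}\end{bmatrix}
\begin{bmatrix}V(a)\\ \widehat{\ell^\circ}(a)\end{bmatrix}.
\end{equation}

Let $\Pi$ be the orthogonal projection onto the first $\min(q,k)$ left singular vectors of $Y$. We have $V(a)=\sqrt2\,Y\operatorname{diag}\big(\zeta_\nu/(1-a\zeta_\nu)\big)[\alpha_\nu]^*$, where $[\alpha_\nu]$ has columns $\alpha_\nu$. So on $|a|=r$, Lemma \ref{energy} and (\ref{ellbound}) give
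\[
\|(I-\Pi)V(a)\|+\|\widehat{\ell^\circ}(a)\|\lesssim\frac{\sqrt{\delta_q}+r^\beta}{1-r}.
\]
Let $A_0$ be the compression of $U_{11}$ to the range of $\Pi$. By the first row of (\ref{colligation}), $(a-A_0)\Pi V(a)$ obeys the same bound.

The matrix $(a-A_0)(I-\bar aA_0)^{-1}$ is a contraction, because $A_0$ is one. Its smallest singular value is therefore at least the modulus of its determinant, which is
\[
b(a)=\prod_l\Big|\frac{a-a_l}{1-\bar aa_l}\Big|\le1 ,
\]
the $a_l$ being the eigenvalues of $A_0$. Thus $\|(a-A_0)^{-1}\|\le1/((1-r)b(a))$ wherever $b(a)\ne0$. The second row of (\ref{colligation}) now yields
\[
\|\widehat{\xi^\circ}(a)\|\lesssim\frac{\sqrt{\delta_q}+r^\beta}{(1-r)^2\,b(a)}\qquad(|a|=r).
\]
By Jensen's formula, the mean of $-\log b\ge0$ over this circle is
\[
-\sum_l\log\max(r,|a_l|)\le q\log(1/r).
\]
The function $\log\|\widehat{\xi^\circ}\|$ is subharmonic, and the Poisson kernel of $|a|<r$ is at most $2/(r-r_0)$ on $|a|=r_0$. Hence
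\[
\max_{|a|=r_0}\|\widehat{\xi^\circ}(a)\|\lesssim\frac{\sqrt{\delta_q}+r^\beta}{(1-r)^2}\;r^{-2q/(r-r_0)} .
\]
By (\ref{cauchy}), $\Delta_n$ is at most a constant times $r_0^{-n}$ times this maximum. Apply (\ref{gapbound}).
\end{proof}

\begin{corollary}
In the setting of Theorem {\rm\ref{fast}}, let $\beta\ge2$.
\begin{itemize}
\item[\rm(a)] If $\varepsilon_n+\delta_n=O(\rho^n)$ for some $\rho\in(0,1)$, then $f(\x)-\gopt\lesssim e^{-c\beta}$ for some $c>0$ depending only on $\rho$.
\item[\rm(b)] If $\varepsilon_n=O(n^{-b})$ and $\delta_q=O(e^{-a\sqrt q})$ for some $a,b>0$, then $f(\x)-\gopt\lesssim(\log^2\beta/\beta)^b$.
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to consider large $\beta$. For (a), take $r_0=\frac12$, fix $r\in[\frac34,1)$ with $r^{-8}\le\rho^{-1/4}$, and let $q=\lfloor\beta/16\rfloor$. The second term in (\ref{rate}) is $O(n2^n(\rho^{q/4}+r^{\beta/2}))$. Let $n$ be a sufficiently small multiple of $\beta$, rounded up.

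For (b), take $q=\lceil c_1\log^2\beta\rceil$, $n=\lfloor\beta/(8q)\rfloor$, $r_0=1-1/n$ and $r^\beta=e^{-a\sqrt q/2}$. Then $r-r_0\ge1/(2n)$, so $2q/(r-r_0)\le\beta/2$. The second term is $O(\beta^3e^{-a\sqrt q/4})$, which is $O(\beta^{-b})$ if $c_1$ is large.
\end{proof}

Case (a) applies if the plant and some optimal $\Xi$ are holomorphic near the closed disk, as Taylor expansion shows. In case (b), every critical point attains the approximation rate $\beta^{-b}$ up to logarithms.

\section{Consequences for synthesis}\label{synthesis}

\subsection{Performance certificate}

Algorithm 1 of \cite{ANR18} returns a critical point of $f_\Omega$ on a finite grid $\Omega$, and verifies that $f(\x)\le f_\Omega(\x)+\vartheta$. If the tolerance is small enough, this output obeys a global bound as well.

\begin{theorem}\label{grid}
Assume $(P_1)$--$(P_3)$. Let $\x$ be a stabilizing controller with $0\in\partial f_\Omega(\x)$, $f(\x)\le\bar\gamma$ and memory $\beta\ge2$. Suppose that, for some $0<\vartheta\le1$,
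\[
f(\x)\le f_\Omega(\x)+\vartheta,\qquad\vartheta\big(\|T_i'\|_\infty^2+\|T_i''\|_\infty\big)\le1\quad\text{for all }i .
\]
Then $f(\x)\le\gopt+\vartheta+c\,\eta(\beta)$, where $c$ depends only on the plant and $\bar\gamma$.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{main} uses $\Omega=[0,\infty]$ only through Lemma \ref{julia} for single nodes, so we replace that step. Take a finite node $s_\nu=j\omega_\nu$, scaled for the moment to $\|w_\nu\|=1$. The bounded harmonic function $\psi=\gamma+\vartheta-\re z_\nu^*Tw_\nu$ is non-negative, and
\[
\|T(j\omega)w_\nu-\gamma z_\nu\|^2\le\vartheta^2+2\gamma\psi(j\omega).
\]
The interval $|\omega-\omega_\nu|\le\vartheta$ contributes at most $\vartheta\|T'\|_\infty^2\le1$ to $\|\tau_\nu\|_2^2$. Outside it, $(\omega-\omega_\nu)^{-2}\le2/((\omega-\omega_\nu)^2+\vartheta^2)$. Poisson's formula gives
\[
\|\tau_\nu\|_2^2\le1+\vartheta+2\gamma\,\psi(s_\nu+\vartheta)/\vartheta .
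\]
By Taylor's formula, $\psi(s_\nu+\vartheta)\le\vartheta+\vartheta\re\Gamma_{\nu\nu}+\frac12\vartheta^2\|T''\|_\infty$. Undoing the scaling, we obtain
\[
\|\tau_\nu\|_2^2\le2\gamma\re\Gamma_{\nu\nu}+(2+3\gamma)\|w_\nu\|^2 .
\]
With (\ref{observe}) and (\ref{delay}), both valid for any $\Omega$, this gives (\ref{trace}). Hence $f_\Omega(\x)-\gopt\lesssim\eta(\beta)$ as before.
\end{proof}

\subsection{Stability barrier}

The memory of the final controller is known only after the optimization. One can obtain a guarantee in advance by changing the program slightly. The idea of excluding degenerate critical points by a regularizer was used for filtering in \cite{USPZT}. The version below rests on (\ref{variation}) and does not need Julia's lemma.

Let $G$ be strictly proper, that is, let the last $p$ columns of $N(\infty)$ vanish. The variable is now a real $(m+p)\times m$ polynomial $E=\sum_{l=0}^dE_l\zeta^l$, no longer normalized. Call it \emph{admissible} if $(NE)^{-1}\in\mathscr A$. Its upper block $E_y$ is then invertible at $s=\infty$. With the lower block $E_u$, it defines a stabilizing controller $K=E_uE_y^{-1}$ of order at most $md$, with closed loop $\Xi=E(NE)^{-1}$. For $n\ge1$ and $0<\kappa\le1$ put
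\begin{gather*}
|E|_n^2=\sum_l e^{2l/n}\|E_l\|_F^2,\qquad b(E)=\log\big(|E|_n\,\|(NE)^{-1}\|_\infty\big),\\
f^\kappa(E)=f(\Xi)+\kappa\,b(E)+\log^2|E|_n .
\end{gather*}

\begin{theorem}\label{barrier}
Assume $(P_1)$--$(P_3)$, let $G$ be strictly proper, and fix an admissible $E^0$. There is a constant $c$, depending only on the plant and $E^0$, such that the following holds for all $n\ge1$, $0<\kappa\le1$ and $d\ge\deg E^0$. The admissible $E$ with $f^\kappa(E)\le f^\kappa(E^0/|E^0|_n)$ form a compact set, and every critical point of $f^\kappa$ in this set satisfies
\[
f(\Xi)\le\gopt+c\big(\varepsilon_n+\kappa+\sqrt n\,e^{c/\kappa-d/n}\big).
\]
\end{theorem}

\begin{proof}
Here the implied constants depend on the plant and $E^0$. Evaluation at $\zeta=0$ shows that $b\ge-\log\|N\|_\infty$, and $b(E^0)$ is bounded uniformly in $n$. So $f$, $\kappa b$ and $|\log|E|_n|$ are $\lesssim1$ on the level set. For fixed parameters, $E$ and $(NE)^{-1}$ are therefore bounded there, and compactness follows. By Lemma \ref{basic}, $\|\Xi\|_\infty\lesssim1$.

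The function $f^\kappa$ is Clarke regular, so at a critical point all its directional derivatives are non-negative. The same is then true of $f+\kappa b$. Indeed, this function is invariant under scaling, and adding a multiple of $E$ to a direction cancels the variation of $|E|_n$.

Take $\Xi_*,\Psi$ as in Lemma \ref{basic}. Let $\delta E$ be the truncation of $\Psi E-E$ to degree $d$. Since $|\cdot|_n$ is the $L^2$-norm on $|\zeta|=e^{1/n}$, we have $|\Psi E|_n\le e\|\Psi\|_\infty|E|_n$. Hence $|\delta E|_n\lesssim|E|_n$. The discarded part has at most $n$ terms, so its supremum norm is $\lesssim\sqrt n\,e^{-d/n}|E|_n$. Thus
\[
\delta E\,(NE)^{-1}=\Xi_*-\Xi+S,\qquad\|S\|_\infty\lesssim\|\Xi_*N-\Psi\|_\infty+\sqrt n\,e^{b(E)-d/n}.
\]
Since $N(\Xi_*-\Xi)=0$, the corresponding variations are
\[
\delta\Xi=\Xi_*-\Xi+(I-\Xi N)S,\qquad\delta\big((NE)^{-1}\big)=-(NE)^{-1}NS .
\]
By convexity of $f$ as a function of $\Xi$,
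\[
0\le(f+\kappa b)'(E;\delta E)\le f(\Xi_*)-f(\Xi)+c\big(\kappa+\|S\|_\infty\big).
\]
Take the infimum over $\Xi_*,\Psi$, and use $\kappa b(E)\lesssim1$.
\end{proof}

Choosing first $n$, then $\kappa$, then $d$ makes this bound smaller than any prescribed tolerance. A descent method started at $E^0/|E^0|_n$ whose accumulation points are critical then reaches $\gopt$ within that tolerance, at a fixed order.

\section{Applications}\label{applications}

Suppose a transfer function is bounded and holomorphic on $\re s>-a$ for some $a>0$, and has a limit at infinity in $\overline{\mathbb C}_+$. By Cauchy's estimate it belongs to $\mathscr A^1$. This covers exponentially stable, strictly proper retarded systems with input and output delays.

It also covers parabolic problems given by a bounded coercive form on a Gelfand triple $\mathcal V\subset\mathcal H\subset\mathcal V'$, with finitely many actuators and sensors in $\mathcal V'$. By the Lax--Milgram lemma the resolvent is uniformly bounded from $\mathcal V'$ to $\mathcal V$ on such a half-plane. As a map from $\mathcal H$ to $\mathcal V$ it is $O(|s|^{-1/2})$. Since $\mathcal H$ is dense in $\mathcal V'$, the transfer function tends to $0$.

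An example is the linearized reaction-convection-diffusion equation of \cite[Section 5.2]{ANR18}. In the notation used there, the real part of its form on $\mathcal V=H^1(0,L)$ is
\[
D\|c'\|^2+k\|c\|^2+\tfrac12U_{ss}\big(|c(0)|^2+|c(L)|^2\big).
\]
This is coercive, and both the control action and the measurement $c(L)$ belong to $\mathcal V'$. So $(P_1)$ holds. The regulated output contains constant non-zero multiples of the control and of the tracking error, which gives $(P_2)$. The reference enters the tracking error directly, which gives $(P_3)$. Our results therefore apply to this plant with fully parametrized controllers.

Strict properness of $G$ makes $(P_2)$ fail at infinite frequency for a channel which does not weight $u$. This is the case in the cavity flow study of \cite{ANR18}, where a control weight would have to be added.

\section{Conclusion}

For plants satisfying $(P_1)$--$(P_3)$, critical points of fully parametrized fixed-order $H_\infty$-synthesis with bounded values converge in value to the infinite-dimensional optimum as their memory grows. Over this class of plants, no weaker condition on the normalized pairs suffices. The bound persists on sufficiently accurate frequency grids, and for strictly proper systems a barrier gives a guarantee without reference to the memory.

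The constants depend on the plant and have not been evaluated numerically, so the results do not certify a particular design of order two or three. They also do not cover prescribed structures such as PID or decentralized controllers. Our necessity proof uses several channels, and the sharp condition for a single channel remains open.

\end{document}
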